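\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\par\vspace{2ex}\noindent{\bf #1}\hspace{1em}}

\begin{document}

\title{The smoothness limit for local combinations of nearest neighbor estimators with rescaled coordinates on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
Consider estimating $m(x):=\E(Y|X=x)$ from $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$, $d\ge2$, the conditional variance is bounded, and $m$ is $(p,C)$-smooth with bounded gradient, $p>1$.
Because of its boundary bias, the $k$ nearest neighbor estimator attains the optimal order $n^{-2p/(2p+d)}$ of the expected $L_2$ error only for $p\le1.5$.
We study linear combinations of such estimators whose metrics rescale the coordinates, with all parameters independent of the data and of the query point.
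We call a combination local if it gives negligible total absolute weight to neighborhoods wider than a quarter of the cube.
We prove that local combinations can attain the optimal rate if and only if
\[p\le p_d:=\frac{d}{2\{1-(2/3)^d\}}.\]
For $p\ge p_d$ their best worst-case error has the exact order $n^{-1/(2-(2/3)^d)}$.
For local combinations with nonnegative coefficients the limit remains $1.5$.
\end{abstract}

\section{Introduction}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb{R}^d\times\mathbb{R}$, where $d\ge2$.
An estimator $m_n$ of the regression function $m(x):=\E(Y|X=x)$ is built from the $n$ indexed pairs, and we measure its quality by
\[R(m_n):=\E\left(m_n(X)-m(X)\right)^2 .\]
Let $p>1$ and $q:=\lceil p\rceil-1$. The function $m$ is called $(p,C)$-smooth if each of its partial derivatives $\partial^qm$ of order $q$ exists and satisfies $|\partial^qm(x)-\partial^qm(z)|\le C\|x-z\|^{p-q}$ on $\mathbb{R}^d$.
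For $C,L,\sigma>0$, we write $\mathcal{D}=\mathcal{D}(p,C,L,\sigma)$ for the set of distributions with the following properties:

\vspace{1ex}

(I) $X$ is uniform on $[0,1]^d$;

\vspace{1ex}

(II) ${\bf Var}(Y|X=x)\le\sigma^2$;

\vspace{1ex}

(III) $m$ is $(p,C)$-smooth;

\vspace{1ex}

(IV) $\|\nabla m\|\le L$ on $[0,1]^d$.

\vspace{1ex}

\noindent Stone's lower bound (Stone, 1982; cf.\ Gy\"orfi et al., 2002, p.38) states that
\begin{equation}
\liminf_{n\to\infty}\inf_{m_n}\sup_{\mathcal{D}}\,n^{2p/(2p+d)}R(m_n)>0,\label{stone}
\end{equation}
where $m_n$ ranges over all estimators. It is usually stated without (IV). Its proof uses only sums of disjoint bumps whose gradients tend to zero uniformly, so it also holds with (IV).

Ayano (2011) proved that the $k$-NN (nearest neighbor) estimator attains the rate in (\ref{stone}) for $1<p\le1.5$.
The constant in that proof depends on a bound for the first derivatives of $m$. Such a bound is needed, since linear functions of every slope satisfy (III), and this is why we list (IV).
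For $p>1.5$ no choice of $k$ attains the rate (cf.\ Gy\"orfi et al., 2002, p.96). The obstacle is that the neighbors of a point near the boundary lie mostly on one side of it.
We ask how much of this bias can be removed by adding and subtracting $k$-NN estimators, with coefficients that are the same at every point of the cube.

For $a\in(0,\infty)^d$, let $\|y\|_a:=\|(y_1/a_1,\dots,y_d/a_d)\|$. For $1\le k<n$, let $m_{n,k,a}(x)$ be the mean of the responses of the $k$ data points closest to $x$ in $\|\cdot\|_a$. Ties have probability zero.
A \emph{combination} is a finite sum
\[m_n(x)=\sum_{(k,a)}c_{k,a}\,m_{n,k,a}(x),\qquad c_{k,a}\in\mathbb{R}.\]
The pairs $(k,a)$, their number and the coefficients may depend on $n$, but not on $x$ or on the data.
Since $k$ may vary within the sum, each metric can carry arbitrary signed weights on its first $n-1$ neighbors.

Let $H_{k,a}$ be the $\|\cdot\|_a$-ball around the center of the cube whose boundary passes through the $(k+1)$-th neighbor of the center. We call the combination \emph{local} if
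\begin{equation}
\sum_{(k,a)}|c_{k,a}|\;\Prob\left\{H_{k,a}\not\subset[3/8,5/8]^d\right\}\le n^{-1/2}.\label{local}
\end{equation}
To check (\ref{local}), normalize $a$ so that the ellipsoid with semi-axes $a_1,\dots,a_d$ has volume $k/n$. Then
\begin{equation}
\max_ia_i\le1/16\quad\Longrightarrow\quad\Prob\left\{H_{k,a}\not\subset[3/8,5/8]^d\right\}\le e^{-k}.\label{chernoff}
\end{equation}
Indeed, on this event the centered ellipsoid with semi-axes $2a_i$ contains at most $k$ data points. The expected number is $2^dk\ge4k$, and Chernoff's bound applies.
Thus locality allows neighborhoods of any aspect ratio, neighborhoods that do not shrink, and coefficients exponentially large in $k$.

We determine the best rate of local combinations for every $p>1$ and $d\ge2$, with no logarithmic gap (Theorem).
The number $1.5$ turns out to be the first term of the sequence
\[p_1=\frac32,\quad p_2=\frac95,\quad p_3=\frac{81}{38},\quad p_4=\frac{162}{65},\quad\dots,\]
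whose $d$-th term is the smoothness limit in dimension $d$.

We use the following notation. We put $[s]:=\{1,\dots,s\}$ and $\one:=(1,\dots,1)$.
Products and quotients of vectors are taken coordinatewise, and $2^{-j}:=(2^{-j_1},\dots,2^{-j_d})$.
For vectors $h,z,j$, we put $h^z:=\prod_ih_i^{z_i}$ and $|j|:=\sum_i|j_i|$; in particular $h^{\one}=h_1\cdots h_d$.
The closed Euclidean unit ball is $B$, its volume is $v$, and $\ii=\sqrt{-1}$.
The signs $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d,p,C,L,\sigma$.

\section{Related Work}
We list the earlier results and methods closest to ours.
\begin{itemize}
\item Gy\"orfi et al.\ (2002) give the limit $1.5$ for kernel estimators, and conjectured that the $k$-NN estimator also reaches it. Ayano (2011) proved the conjecture. We borrow from that paper the device of conditioning on the $(k+1)$-th neighbor.
\item Samworth (2012) and Okuno and Shimodaira (2020) obtain faster classification rates with signed weights in a single metric. Their weights cancel the terms of the bias expansion at interior points. Our factors $\gamma_l$ in Section 4.1 perform the same kind of Richardson extrapolation.
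\item Cannings et al.\ (2020) and Zhao and Lai (2019) treat second order smoothness, with global and with local choices of $k$. The regression bounds of Zhao and Lai assume that averages of $m$ over balls of radius $t$ have bias $O(t^2)$. Under (I) this fails near the boundary for every nonconstant linear $m$.
\item Boundary bias can be removed by local polynomial fitting (cf.\ Stone, 1982). It can also be reduced by combining kernel estimators with coefficients that depend on the distance from $x$ to the boundary (Rice, 1984). Neither method is a combination in our sense.
\item Ensembles of $k$-NN estimators that vary $k$ and the features have been studied experimentally (cf.\ Farrelly, 2017).
\item Cancelling errors by inclusion and exclusion of anisotropic approximations is the idea of Smolyak (1963) and of the sparse grid combination technique (Griebel et al., 1992). Ricketson and Cerfon (2017) apply it to densities estimated from random particles. Our upper bound uses this idea, with an index set designed for the bias near the faces of the cube.
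\end{itemize}

To our knowledge, no combination in our sense was known to attain the optimal rate on $\mathcal{D}$ for any $p>1.5$, and no lower bound stronger than (\ref{stone}) was known for signed combinations of several metrics.
Table 1 summarizes the situation. Its last row, and the negative statement in its second row, are proved here.

\vspace{2ex}

Table 1 : the rate $n^{-2p/(2p+d)}$ on $\mathcal{D}(p,C,L,\sigma)$
\begin{center}
\begin{tabular}{lcc}\hline
{} & achievable & unachievable \\ \hline
$k$-NN & $1<p\le1.5$ & $p>1.5$ \\ \hline
local combinations, $c_{k,a}\ge0$ & $1<p\le1.5$ & $p>1.5$ \\ \hline
local combinations, $c_{k,a}\in\mathbb{R}$ & $1<p\le p_d$ & $p>p_d$ \\ \hline
\end{tabular}
\end{center}

\section{Main Result}
Put
\[A_s:=1-(2/3)^s\quad(s\ge0),\qquad p_s:=\frac{s}{2A_s}\quad(s\ge1).\]
Since $A_s$ is strictly concave in $s$ and $A_0=0$, the sequence $p_s$ is strictly increasing.

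\head{Theorem}

Let $d\ge2$, $p>1$, $C,L,\sigma>0$ and $\bar p:=\min\{p,p_d\}$. There exist $C_1,C_2,n_0>0$, depending only on $d,p,C,L,\sigma$, such that the following hold for all $n\ge n_0$.

\vspace{1ex}

(a) There is a local combination $m_n$, with integer coefficients and at most $C_1(\log n)^d$ terms, such that
\[\sup_{\mathcal{D}}R(m_n)\le C_1n^{-2\bar p/(2\bar p+d)}.\]

(b) Every local combination $m_n$ satisfies
\[\sup_{\mathcal{D}}R(m_n)\ge C_2n^{-2p_d/(2p_d+d)}=C_2n^{-1/(2-(2/3)^d)}.\]

(c) Every local combination $m_n$ with nonnegative coefficients satisfies
\[\sup_{\mathcal{D}}R(m_n)\ge C_2n^{-3/(3+d)}.\]

In (b) and (c), the supremum may be restricted to the $d+1$ distributions in which $m(x)$ is one of $1,Lx_1,\dots,Lx_d$ and $Y-m(X)$ is $N(0,\sigma^2)$ and independent of $X$.

\vspace{2ex}

By (a), (b) and (\ref{stone}), the best worst-case error of local combinations has the exact order $n^{-2\bar p/(2\bar p+d)}$. It is therefore of the order in (\ref{stone}) if and only if $p\le p_d$.
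For $p\ge p_d$ it is $o(n^{-1/2})$ in every dimension, whereas the exponent $3/(3+d)$ in (c) tends to zero as $d$ grows.

\head{Example}
Let $d=2$ and $p=7/4$. Write $\langle s,t\rangle$ for $m_{n,k,a}$ with $a=(n^{-s/33},n^{-t/33})$ and $k=\lfloor\pi na_1a_2\rfloor$. The five-term combination
\[\langle6,6\rangle+\langle7,5\rangle-\langle6,5\rangle+\langle5,7\rangle-\langle5,6\rangle\]
attains the optimal rate $n^{-7/11}$, while a single $k$-NN estimator cannot do better than $n^{-3/5}$. We verify this rate at the end of Section 4.1.

\vspace{2ex}

Informally, the ratio $2/3$ arises as follows. Take a neighborhood with semi-axes $h_1\le\dots\le h_d$.
Where the first $s$ faces meet, it has a bias of order $h_s$ on a set of volume $h_1\cdots h_s$.
Setting $h_1\cdots h_{s-1}h_s^3=R$ for every $s$ gives $h_{s+1}=h_s^{2/3}$ and $h_1\cdots h_d=R^{A_d}$.
The variance $1/(nh_1\cdots h_d)$ then equals $R$ when $R=n^{-1/(1+A_d)}$.

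We do not know whether (b) remains true without (\ref{local}). We make no claim about rotated ellipsoids, other distributions of $X$, or coefficients chosen from the data.

\section{Proof of Theorem}
We first describe a neighborhood near the corner $0$. For $\tau\in[0,\infty]^d$, let
\[D(\tau):=\{y\in\lambda(\tau)B\;|\;y_i\ge-\tau_i,\ i\in[d]\},\]
where $\lambda(\tau)$ is the unique radius for which $\vol(D(\tau))=v$.
The constraints keep the positive orthant, so $1\le\lambda(\tau)\le2$. The function $\lambda$ is continuous and nonincreasing in each coordinate. From $\lambda\le2$ we get two properties.

\vspace{1ex}

(P1) If $\tau_i\ge2$, then $D(\tau)$ does not change when $\tau_i$ is replaced by $\infty$, and it is symmetric under $y_i\mapsto-y_i$.

\vspace{1ex}

(P2) If $x\in[0,1/2]^d$ and $h\in(0,1/8]^d$, then $G(x,h):=x+hD(x/h)$ is the intersection of $[0,1]^d$ with a $\|\cdot\|_h$-ball around $x$, and its volume is $vh^{\one}$.

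\subsection{Proof of (a)}
Combinations commute with the reflections $x_i\mapsto1-x_i$, and $\mathcal{D}$ is invariant under them. So it suffices to bound the error on $[0,1/2]^d$, uniformly over $\mathcal{D}$. In this subsection $\|\cdot\|_2$ is the norm of $L_2([0,1/2]^d)$.

For $x\in[0,1/2]^d$ and $h\in[0,1/8]^d$, with the convention $x_i/0:=\infty$, put
\[Q_hm(x):=\frac1v\int_{D(x/h)}m(x+hy)\,dy.\]
Thus $Q_0m=m$. If $k:=\lfloor nvh^{\one}\rfloor\ge1$, put $\hat m_h:=m_{n,k,h}$.

\head{Claim 1}
For $x\in[0,1/2]^d$ and $h\in(0,1/8]^d$ with $nvh^{\one}\ge1$,
\[\E\left(\hat m_h(x)-Q_hm(x)\right)^2\lesssim\frac1{nh^{\one}}.\]
(The proof is in Appendix A.)

\vspace{2ex}

Let $r:=\lceil p\rceil$ and $\gamma_l:=(-1)^{l-1}\binom rl$ for $0\le l\le r$. Then $\gamma_0=-1$ and $\sum_{l=0}^r\gamma_l=0$.
For nonempty $S\subset[d]$, define
\[\Delta_{S,h}m:=\sum_l\Big(\prod_{i\in S}\gamma_{l_i}\Big)Q_{lh}m,\]
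where $l$ runs over the vectors in $\{0,\dots,r\}^d$ with $l_i=0$ for $i\notin S$. This function depends on $h$ only through $(h_i)_{i\in S}$.
Applying the identity $\sum_{l=1}^r\gamma_l\phi(l)=\phi(0)+\sum_{l=0}^r\gamma_l\phi(l)$ in each coordinate gives
\begin{equation}
\sum_{l\in[r]^d}\gamma_{l_1}\cdots\gamma_{l_d}\,Q_{lh}m=m+\sum_{S\ne\emptyset}\Delta_{S,h}m.\label{split}
\end{equation}

For $j\in[0,\infty)^d$, list $S=\{i_1,\dots,i_s\}$ so that $j_{i_1}\ge\dots\ge j_{i_s}$, breaking ties by the index. For $\rho>0$, let $\Phi_S^\rho(j)$ be the smallest of the $s+1$ numbers
\begin{align}
&j_{i_1}+\dots+j_{i_{s-1}}+3j_{i_s},\label{first}\\
&j_{i_1}+\dots+j_{i_{\nu-1}}+\rho j_{i_\nu}\qquad(\nu\in[s]).\label{second}
\end{align}
The function $\Phi_S^\rho$ is Lipschitz and homogeneous of degree one, and it depends only on $j_S:=(j_i)_{i\in S}$.

\head{Claim 2}
If $h=2^{-j}$ and $rh\in(0,1/8]^d$, then
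\[\|\Delta_{S,h}m\|_2^2\lesssim2^{-\Phi_S^{2p}(j)}.\]
(The proof is in Appendix B.)

\vspace{2ex}

Put $\theta:=\bar p/p_d\in(0,1]$. Since $2p\ge2p_d\theta$, we have $\Phi_S^{2p}\ge\theta\Phi_S^{2p_d}$.
For a finitely supported function $w$ on $\mathbb{Z}^d$, let $w_S(j_S)$ be its marginal, that is, the sum of $w(j)$ over the coordinates outside $S$.
The variance of our estimator will be governed by $w$, and its bias by the marginals.

\head{Claim 3}
There exists $\delta>0$, depending only on $d$, with the following property. For every sufficiently large real $N$ there is $w:\mathbb{Z}^d\to\mathbb{Z}$, supported in $\{j\;|\;\min_ij_i\ge\delta N,\ |j|\le A_dN\}$, such that $|w|\le2^d$, $\sum_jw(j)=1$ and
\begin{align}
\sum_j|w(j)|\,2^{|j|/2}&\lesssim2^{A_dN/2},\label{wvar}\\
\sum_{j_S}|w_S(j_S)|\,2^{-\theta\Phi_S^{2p_d}(j)/2}&\lesssim2^{-\theta N/2}\qquad(\emptyset\ne S\subset[d]).\label{wbias}
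\end{align}
(The proof is in Appendix C.)

\vspace{2ex}

Define $N$ by $2^{(A_d+\theta)N}=n$, and let
\[m_n:=\sum_jw(j)\sum_{l\in[r]^d}\gamma_{l_1}\cdots\gamma_{l_d}\,\hat m_{l2^{-j}}.\]
This sum has $O(N^d)$ terms with bounded integer coefficients. In each term the semi-axes are at most $r2^{-\delta N}\to0$, and $k\ge v2^{\theta N}-1$, which grows as a power of $n$.
By (\ref{chernoff}), $m_n$ is a local combination for large $n$.

Let $\bar m_n$ be the same sum with $Q_{l2^{-j}}m$ in place of $\hat m_{l2^{-j}}$. By Minkowski's inequality, Claim 1 and (\ref{wvar}),
\[\left(\E\|m_n-\bar m_n\|_2^2\right)^{1/2}\lesssim n^{-1/2}\,2^{A_dN/2}=2^{-\theta N/2}.\]
By (\ref{split}) and $\sum_jw(j)=1$,
\[\bar m_n-m=\sum_{S\ne\emptyset}\sum_{j_S}w_S(j_S)\,\Delta_{S,2^{-j}}m,\]
so Claim 2 and (\ref{wbias}) give $\|\bar m_n-m\|_2\lesssim2^{-\theta N/2}$. Since $A_d=d/(2p_d)$, we conclude that
\[\sup_{\mathcal{D}}R(m_n)\lesssim2^{-\theta N}=n^{-\theta/(\theta+A_d)}=n^{-2\bar p/(2\bar p+d)}.\]
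This proves (a).

\vspace{1ex}

The Example follows in the same way. For $p\le2$, Claim 2 also holds with $r=1$ (see Appendix B). Measure $j$ in units of $(\log_2n)/33$.
Both one-dimensional marginals of the five coefficients are the unit mass at $7$, where $\Phi_{\{i\}}^{7/2}=21$.
At each of the five points, $\Phi_{\{1,2\}}^{7/2}\ge21$ and $|j|\le12$. Hence both parts of the squared error are $O(n^{-21/33})$.

\subsection{Proof of (b)}
Let $m_n$ be a local combination. Let $R$ be its largest error under the $d+1$ distributions named in the Theorem, and put $\varepsilon:=R^{1/2}+n^{-1/2}$.
The exponents in (b) and (c) are smaller than $1$, so it suffices to prove these bounds for $\varepsilon^2$. We may assume $\varepsilon\le1/2$.

Let $\beta_s(\tau)$ be the $s$-th coordinate of the centroid of $D(\tau)$. The part of $D(\tau)$ with $|y_s|\le\tau_s$ is symmetric in $y_s$, so
\begin{equation}
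\beta_s(\tau)=\frac1v\int_{D(\tau)\cap\{y_s>\tau_s\}}y_s\,dy\ge0.\label{beta}
\end{equation}
Since $D(\tau)$ contains the positive orthant of $\lambda(\tau)B$, we have $\beta_s(\tau)>0$ exactly when $\lambda(\tau)>\tau_s$, and $\beta_s(\tau)\gtrsim1$ when $\tau_s\le1/2$.

The next claim replaces the combination by a signed measure on the semi-axes.

\head{Claim 4}
There is a finite signed measure $\mu$ on $(0,1/8]^d$, with $\int h^{-\one}d|\mu|(h)<\infty$, such that the functions
\[K(y):=\int\frac{1_B(y/h)}{vh^{\one}}\,d\mu(h),\qquad b_s(x):=\int h_s\beta_s(x/h)\,d\mu(h)\quad(s\in[d])\]
satisfy
\begin{equation}
\left|\int d\mu-1\right|\le\varepsilon,\qquad\int_{\mathbb{R}^d}K^2\lesssim n\varepsilon^2,\qquad\int_{[0,1/2]^d}b_s^2\lesssim\varepsilon^2.\label{three}
\end{equation}
If all $c_{k,a}\ge0$, then $\mu\ge0$.

\noindent(The proof is in Appendix D.)

\vspace{2ex}

We have no uniform bound on the total variation of $\mu$, so arbitrary cancellation must be allowed for. We therefore pass to
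\[F(z):=\int h^z\,d\mu(h).\]
This function is bounded and holomorphic on $\{z\in\mathbb{C}^d\;|\;\mathrm{Re}\,z_i>-1,\ i\in[d]\}$, and $|F(0)|\ge1/2$. Its supremum will not enter the estimates.
We identify $\mathbb{R}^s$ with the span of the first $s$ coordinate vectors, and put
\[z^+_s:=(1/2,\dots,1/2,3/2)\in\mathbb{R}^s\qquad(s\in[d]).\]

\head{Claim 5}
Let $\xi$ be a random vector in $\mathbb{R}^s$ whose density at $y$ is at most $Me^{-\|y\|/M}$. There exists $c$, depending only on $M,d,L,\sigma$, such that
\[\E\log|F(z_s^++\ii\xi)|\le\log\varepsilon+c,\]
and, if $s=d$,
\[\E\log|F(-\one/2+\ii\xi)|\le\log\varepsilon+\tfrac12\log n+c.\]
(The proof is in Appendix E.)

\vspace{2ex}

We carry these bounds to $z=0$ with the following form of the three lines theorem.

\head{Proposition} (Hirschman, 1953; cf.\ Grafakos, 2014, Section 1.3)

Let $\phi$ be bounded and continuous on $0\le\mathrm{Re}\,\zeta\le1$ and holomorphic inside, and let $0<\alpha<1$. Then
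\[\log|\phi(\alpha)|\le(1-\alpha)\,\E\log|\phi(\ii V)|+\alpha\,\E\log|\phi(1+\ii V')|,\]
where $V$ and $V'$ have the respective probability densities
\[\frac{\sin\pi\alpha}{2(1-\alpha)(\cosh\pi t-\cos\pi\alpha)},\qquad\frac{\sin\pi\alpha}{2\alpha(\cosh\pi t+\cos\pi\alpha)}\qquad(t\in\mathbb{R}).\]

\vspace{1ex}

Define $\alpha_d:=1/2$ and $\alpha_{s-1}:=\alpha_s/(\alpha_s+3/2)$ for $s=d,\dots,1$. Put $z_s^-:=(-\alpha_s,\dots,-\alpha_s)\in\mathbb{R}^s$ and $z_0^-:=0$. The recursion gives
\begin{equation}
(1-\alpha_{s-1})\alpha_s=\tfrac32\alpha_{s-1},\label{rec}
\end{equation}
and hence
\[z_{s-1}^-=z_s^-+\alpha_{s-1}u_s,\qquad\mbox{where }u_s:=z_s^+-z_s^-.\]
Let $V_s,V_s'$ $(s\in[d])$ be independent, with the densities of the Proposition for $\alpha=\alpha_{s-1}$. Put
\[\xi_0:=0,\qquad\xi_s:=\xi_{s-1}+V_su_s,\qquad\xi_s':=\xi_{s-1}+V_s'u_s.\]
The vectors $u_1,\dots,u_s$ form a triangular basis of $\mathbb{R}^s$. Therefore $\xi_s$ and $\xi_s'$ satisfy the assumption of Claim 5, with $M$ depending only on $d$.

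Let $J_s:=\E\log|F(z_s^-+\ii\xi_s)|\in[-\infty,\infty)$. For fixed $\xi_{s-1}$, apply the Proposition to
\[\phi(\zeta):=F(z_s^-+\ii\xi_{s-1}+\zeta u_s),\qquad\alpha=\alpha_{s-1}.\]
Taking the expectation and using Claim 5 for $\xi_s'$, we obtain
\[J_{s-1}\le(1-\alpha_{s-1})J_s+\alpha_{s-1}(\log\varepsilon+c).\]
Claim 5 also gives $J_d\le\log\varepsilon+\frac12\log n+c$. Consequently
\[-\log2\le J_0\le\log\varepsilon+c+\frac{\log n}2\prod_{s=1}^d(1-\alpha_{s-1}).\]
It remains to compute the product. We have $\alpha_{s-1}^{-1}+2=\frac32(\alpha_s^{-1}+2)$, so $\alpha_0^{-1}=4(3/2)^d-2$. By (\ref{rec}),
\[\prod_{s=1}^d(1-\alpha_{s-1})=\left(\frac32\right)^d\frac{\alpha_0}{\alpha_d}=\frac1{2-(2/3)^d}.\]
Hence $\varepsilon^2\gtrsim n^{-1/(2-(2/3)^d)}$, which proves (b).

\subsection{Proof of (c)}
We keep the notation of Section 4.2, and now $\mu\ge0$. Let $0<t<1/8$. By (\ref{beta}) and the remark after it, $b_s(x)\gtrsim t\,\mu\{h_s>t\}$ whenever $x_s\le t/2$. So (\ref{three}) gives
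\[t^3\mu\{h_s>t\}^2\lesssim\varepsilon^2,\]
and this is trivially true for $t\ge1/8$ as well.
Take $t$ to be a sufficiently large constant multiple of $\varepsilon^{2/3}$. Then $\mu((0,t]^d)\ge1/4$, and therefore $\int_{[-t,t]^d}K\ge1/4$. By the Cauchy--Schwarz inequality,
\[n\varepsilon^2\gtrsim\int K^2\gtrsim t^{-d}\gtrsim\varepsilon^{-2d/3}.\]
Thus $\varepsilon^2\gtrsim n^{-3/(3+d)}$, and the Theorem is proved.\hfill$\square$

\vspace{4ex}

\noindent{\bf \Large Appendix}

\appendix

\section{Proof of Claim 1}
Subtracting a constant from $Y$ does not change $\hat m_h-Q_hm$. By (IV) we may therefore assume $|m|\le L\sqrt d$ on the cube.
Let $u:=vh^{\one}$, so that $k\le nu<k+1\le2k$. Let $I$ be the set of indices of the $k$ neighbors of $x$, and let $I':=\{i\;|\;X_i\in G(x,h)\}$. Then
\begin{align*}
k\left(\hat m_h(x)-Q_hm(x)\right)={}&\sum_{i\in I}\left(Y_i-m(X_i)\right)+\Big\{\sum_{i\in I}m(X_i)-\sum_{i\in I'}m(X_i)\Big\}\\
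&+\Big\{\sum_{i\in I'}m(X_i)-nu\,Q_hm(x)\Big\}+(nu-k)Q_hm(x).
\end{align*}
The first term has second moment at most $\sigma^2k$, by (II).
By (P2), one of $I,I'$ contains the other. So the second term has second moment at most $dL^2\E(\sharp I'-k)^2\le dL^2(nu+1)$.
The third term is a centered sum of independent variables, with variance at most $dL^2nu$.
The last term is at most $L\sqrt d$ in absolute value. The whole sum thus has second moment $\lesssim k$, and we divide by $k^2$.\hfill$\square$

\section{Proof of Claim 2}
We give two pointwise bounds. First, (IV) implies $|Q_{lh}m(x)-m(x)|\le2rL\max_{i\in S}h_i$ for every $l$ in the definition of $\Delta_{S,h}$. The coefficients in that definition sum to zero, so
\begin{equation}
|\Delta_{S,h}m(x)|\lesssim\max_{i\in S}h_i.\label{lip}
\end{equation}

Second, suppose that $x_i\ge2rh_i$ for some $i\in S$, and fix all coordinates of $l$ except $l_i$. By (P1), the domain $D(x/(lh))$ does not depend on $l_i$, so we may sum over $l_i$ under the integral.
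This produces $\sum_{l_i=0}^r\gamma_{l_i}\phi(l_it)$, where $t=h_iy_i$ and $\phi$ is the restriction of $m$ to a line in the $i$-th direction.
Up to sign, this is the $r$-th difference of $\phi$ with step $t$. Since $r=q+1$, that difference equals
\[t^q\int_{[0,1]^q}\left\{\phi^{(q)}(t+t|u|)-\phi^{(q)}(t|u|)\right\}du,\]
which is at most $C|t|^p$ in absolute value by (III). Hence
\begin{equation}
|\Delta_{S,h}m(x)|\lesssim h_i^p\qquad\mbox{if }i\in S\mbox{ and }x_i\ge2rh_i.\label{hol}
\end{equation}

Recall that $h_{i_1}\le\dots\le h_{i_s}$. Divide $[0,1/2]^d$ according to the first $\nu$ for which $x_{i_\nu}\ge2rh_{i_\nu}$.
The $\nu$-th part has volume $\lesssim h_{i_1}\cdots h_{i_{\nu-1}}$, and there we use (\ref{hol}).
The part where no such $\nu$ exists has volume $\lesssim h_{i_1}\cdots h_{i_s}$, and there we use (\ref{lip}). We get
\[\|\Delta_{S,h}m\|_2^2\lesssim\sum_{\nu=1}^sh_{i_1}\cdots h_{i_{\nu-1}}h_{i_\nu}^{2p}+h_{i_1}\cdots h_{i_{s-1}}h_{i_s}^3\lesssim2^{-\Phi_S^{2p}(j)}.\]

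If $p\le2$, the same proof works with $r=1$. The symmetry in (P1) lets us replace $\phi(t)-\phi(0)$ under the integral by $\frac12\{\phi(t)+\phi(-t)\}-\phi(0)$. This is at most $C|t|^p$ in absolute value, so (\ref{hol}) still holds.\hfill$\square$

\section{Proof of Claim 3}
Fix $\rho$ with $2p_{d-1}<\rho<2p_d$. Put $\Psi_{[d]}:=\Phi_{[d]}^{2p_d}$, and $\Psi_S:=\Phi_S^\rho$ for every other nonempty $S$. Let
\[\Gamma:=\{A_s-A_{s-1}\;|\;s\in[d]\}\cup\{A_d/d\}\subset(0,1),\]
\[\Lambda:=\{u\in[0,\infty)^d\;|\;\Psi_S(u)\le1\mbox{ for all nonempty }S\subset[d]\}.\]

\head{Lemma}

There exists $\kappa>0$, depending only on $d$, such that for all $u\in\Lambda$,
\[|u|\le A_d-\kappa\max_i\dist(u_i,\Gamma).\]
(Proof of Lemma)

By symmetry we may assume $u_1\ge\dots\ge u_d$. Let $\Sigma_s:=u_1+\dots+u_s$ and $\Sigma_0:=0$. We show by induction that $\Sigma_s\le A_s$. Since $\Psi_{[s]}(u)\le1$, one of two cases occurs.

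(i) $\Sigma_{s-1}+3u_s\le1$. Then $\Sigma_s\le\frac13+\frac23\Sigma_{s-1}\le A_s$, and equality requires $\Sigma_{s-1}=A_{s-1}$.

(ii) $\Sigma_{\nu-1}+\rho'u_\nu\le1$ for some $\nu\le s$, where $\rho'=2p_d$ if $s=d$ and $\rho'=\rho$ otherwise.
Put $t:=s-\nu+1$. Then $\rho'\ge2p_t=t/A_t$, with strict inequality unless $t=d$. From $\Sigma_s\le\Sigma_{\nu-1}+tu_\nu$ we get
\[1-\Sigma_s\ge(1-\Sigma_{\nu-1})(1-t/\rho')\ge(2/3)^{\nu-1}(2/3)^t=1-A_s,\]
again with strict inequality unless $t=d$. This completes the induction.

Suppose that $\Sigma_d=A_d$. If (ii) holds for $s=d$, then $t=d$, so $u_1\le A_d/d$ and all coordinates equal $A_d/d$.
Otherwise (i) holds with equality successively for $s=d,\dots,1$, and $u_s=A_s-A_{s-1}$ for all $s$.
So the affine function $A_d-|u|$ is nonnegative on $\Lambda$ and vanishes only at points of $\Gamma^d$.

The set $\Lambda\subset[0,1]^d$ is a finite union of compact convex polytopes. They are obtained by fixing the order of the coordinates and, for each $S$, one of the forms (\ref{first}), (\ref{second}) to be at most $1$.
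On each polytope, the zero set of $A_d-|u|$ is a finite face, so it is empty or a single vertex $u^*$.
In the first case $A_d-|u|$ is bounded away from zero.
In the second case, writing $u$ as a convex combination of the vertices gives $A_d-|u|\gtrsim\max_i|u_i-u_i^*|$. This proves the Lemma.

\vspace{2ex}

We now construct $w$. Put
\[\eta:=\frac\kappa{2+\kappa},\qquad\delta:=\frac{1-A_d}{d+3},\qquad j_0:=\lceil\delta N\rceil,\qquad\ell_S(j):=\max_{i\in S}\dist(j_i,N\Gamma).\]
Let $N$ be so large that $(d+2)j_0\le N$ and $A_dN+1+2j_0\le N$.
For $j\in\mathbb{Z}^d$ with $\min_ij_i\ge j_0$, let $\chi(j):=1$ if
\begin{equation}
\Psi_S(j)\le N+\eta\,\ell_S(j)\label{constraint}
\end{equation}
for all nonempty $S\subset[d]$, and let $\chi(j):=0$ otherwise. By (\ref{first}), $\chi(j_0\one)=1$.

The term $\eta\ell_S$ serves to avoid logarithmic factors, through the following observation.
At most $\{(d+1)(2t+1)\}^d$ points $j_S\in\mathbb{Z}^S$ have $\ell_S(j)\le t$. Hence, for each fixed $c>0$,
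\begin{equation}
\sum_{j_S\in\mathbb{Z}^S}2^{-c\,\ell_S(j)}\mbox{ is bounded uniformly in }N.\label{geom}
\end{equation}

Suppose that $\chi(j)=1$, and put $\ell:=\ell_{[d]}(j)$ and $N':=N+\eta\ell$. Then $j/N'\in\Lambda$ and $\max_i\dist(j_i,N'\Gamma)\ge(1-\eta)\ell$. Since $\kappa(1-\eta)=2\eta$, the Lemma gives
\begin{equation}
|j|\le A_dN'-2\eta\ell\le A_dN-\eta\,\ell_{[d]}(j).\label{size}
\end{equation}
In particular, $\chi$ has finite support. Define
\[w(j):=\sum_{e\in\{0,1\}^d}(-1)^{|e|}\chi(j+e)\quad\mbox{if }\min_ij_i\ge j_0,\qquad w(j):=0\quad\mbox{otherwise}.\]
Then $|w|\le2^d$, and $w$ has the required support by (\ref{size}). Moreover,
\[\sum_j|w(j)|2^{|j|/2}\le2^d\sum_{\chi(j)=1}2^{|j|/2},\]
so (\ref{size}) and (\ref{geom}) give (\ref{wvar}).

The sum of $w$ over any coordinate telescopes. Hence $\sum_jw(j)=\chi(j_0\one)=1$, and
\begin{equation}
w_S(j_S)=\sum_{e\in\{0,1\}^S}(-1)^{|e|}\chi(j+e),\label{marg}
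\end{equation}
where we set $j_i:=j_0$ and $e_i:=0$ for $i\notin S$.

Suppose that $w_S(j_S)\ne0$. Then $|j|\le N$ by (\ref{size}), so $\ell_S(j)\le N$. We show that for every $i\in S$ there is a set $T$ such that
\begin{equation}
i\in T\subset S,\qquad\Psi_T(j)\ge N+\eta\,\ell_T(j)-c_1,\label{active}
\end{equation}
where $c_1$ depends only on $d$.

The terms of (\ref{marg}) do not all cancel in pairs along the $i$-th direction. So there are $j',j''\in j+\{0,1\}^S$, differing only in the $i$-th coordinate, with $\chi(j')=1$ and $\chi(j'')=0$.
For some set $T$, the constraint (\ref{constraint}) holds at $j'$ and fails at $j''$. This forces $i\in T$.
If $T\not\subset S$, then the smallest coordinate of $j''_T$ is $j_0$, and (\ref{first}) and (\ref{size}) give
\[\Psi_T(j'')\le|j''|+2j_0\le A_dN+1+2j_0\le N,\]
a contradiction. Thus $T\subset S$, and (\ref{active}) follows because $\Psi_T$ and $\ell_T$ are Lipschitz.

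Now take a form (\ref{first}) or (\ref{second}) that attains $\Phi_S^{2p_d}(j)$. Let $i$ be its last index, that is, $i_s$ or $i_\nu$ respectively, and take $T$ from (\ref{active}). There are three cases.
\begin{itemize}
\item If $T=S$, then $\Phi_S^{2p_d}(j)\ge\Psi_S(j)\ge N+\eta\ell_S(j)-c_1$.
\item If $T\ne S$ and the form is (\ref{first}), then $i$ is also the last index of $T$, and $S$ has at least one further element. Hence $\Phi_S^{2p_d}(j)\ge\Psi_T(j)+j_0$.
\item If $T\ne S$ and the form is (\ref{second}), then $\Psi_T=\Phi_T^\rho$, and every index that precedes $i$ in $T$ precedes it in $S$. Hence $\Phi_S^{2p_d}(j)\ge\Psi_T(j)+(2p_d-\rho)j_0$.
\end{itemize}
Since $j_0\ge\delta\,\ell_S(j)$, in all cases
\[\Phi_S^{2p_d}(j)\ge N+c_2\,\ell_S(j)-c_1,\]
with $c_2>0$ depending only on $d$. Together with $|w_S|\le2^d$ and (\ref{geom}), this proves (\ref{wbias}).\hfill$\square$

\section{Proof of Claim 4}
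Fix $x\in[0,1/2]^d$ and a pair $(k,a)$. For $0<u<1$, let $G_a(x,u)$ be the set of volume $u$ obtained by intersecting the cube with a $\|\cdot\|_a$-ball around $x$.
To each data point attach the value of $u$ for which the boundary of this ball passes through it. These $n$ values are independent and uniform on $(0,1)$.
So the value $U=U_{k,a}$ attached to the $(k+1)$-th neighbor has the $\mathrm{Beta}(k+1,n-k)$ distribution, whatever $x$ is. In particular $\E U^{-1}=n/k$.
Given $U$, the $k$ neighbors, taken in random order, are independent and uniform on $G_a(x,U)$.

Write $m_n(x)=\sum_{i=1}^n\omega_i(x)Y_i$, where the weights depend on $X_1,\dots,X_n$. For every bounded measurable $\phi$, the preceding paragraph gives
\[\E\sum_i\omega_i(x)\phi(X_i)=\int K_x\phi,\qquad K_x(y):=\sum_{(k,a)}c_{k,a}\,\E\frac{1\{y\in G_a(x,U)\}}U.\]
The function $K_x$ is bounded. Taking $\phi=K_x$ and using the Cauchy--Schwarz inequality, we get $\int K_x^2\le n\,\E\sum_i\omega_i(x)^2$. So under each of the $d+1$ distributions,
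\[\E\left(m_n(x)-m(x)\right)^2\ge\frac{\sigma^2}n\int K_x^2+\left(\int K_xm-m(x)\right)^2.\]
For $m=1$ we have $\E m_n(x)=\sum c_{k,a}$ on the whole cube, so $|\sum c_{k,a}-1|\le R^{1/2}$. Note also that $\int K_x=\sum c_{k,a}$. Using $m(x)=Lx_s$ and integrating over $x\in[0,1/2]^d$, we find
\begin{equation}
\int\!\!\int K_x(y)^2\,dy\,dx\lesssim nR,\qquad\int\left(\int K_x(y)(y_s-x_s)\,dy\right)^2dx\lesssim R.\label{full}
\end{equation}

Let $h_a(u)$ be the positive multiple $h$ of $a$ with $vh^{\one}=u$. Let $u_a$ be the largest $u$ for which $h_a(u)\in(0,1/8]^d$.
The number $P_{k,a}:=\Prob\{U>u_a\}$ does not depend on $x$. Taking $x$ to be the center of the cube shows that it is the probability in (\ref{local}).
For Borel sets $\Omega\subset(0,1/8]^d$, define
\[\mu(\Omega):=\sum_{(k,a)}c_{k,a}\,\Prob\{h_a(U_{k,a})\in\Omega\}.\]
This measure does not depend on $x$, and it is nonnegative if the coefficients are. We have $\int h^{-\one}d|\mu|<\infty$ because $\E U^{-1}<\infty$. By (\ref{local}), $|\int d\mu-1|\le R^{1/2}+n^{-1/2}=\varepsilon$.

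By (P2), the contribution of the events $\{U\le u_a\}$ to $K_x$ is
\[K_x^0(y):=\int\frac{1\{y\in G(x,h)\}}{vh^{\one}}\,d\mu(h).\]
The rest is small by (\ref{local}). Namely, $\int|K_x-K_x^0|\le n^{-1/2}$, and
\begin{align*}
\left(\int(K_x-K_x^0)^2\right)^{1/2}&\le\sum|c_{k,a}|\,\E\left(U^{-1/2}1\{U>u_a\}\right)\\
&\le\sum|c_{k,a}|\,P_{k,a}\,\E U^{-1/2}\le1.
\end{align*}
Here we used that a decreasing and an increasing function of $U$ have nonpositive covariance, and that $\E U^{-1/2}\le n^{1/2}$.

Finally, $\int K_x^0(y)(y_s-x_s)\,dy=b_s(x)$. For $x\in[1/4,1/2]^d$, (P1) gives $D(x/h)=B$, so that $K_x^0(y)=K(y-x)$.
The last two bounds in (\ref{three}) now follow from (\ref{full}).\hfill$\square$

\section{Proof of Claim 5}
We first isolate the part of the bias that involves all of the first $s$ faces.
For $\tau\in[0,\infty)^s$ and $T\subset[s]$, let $\tau^T\in[0,\infty]^d$ have coordinates $\tau_i$ for $i\in T$ and $\infty$ otherwise. Put
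\[g_s(\tau):=\sum_{T\subset[s]}(-1)^{s-\sharp T}\beta_s(\tau^T).\]
This function is bounded and continuous. If some $\tau_i\ge2$, its terms cancel in pairs by (P1). So it is supported in $[0,2]^s$.

It is not identically zero. Note that $\lambda=2^{\nu/d}$ at a vector with $\nu$ coordinates equal to $0$ and the others equal to $\infty$.
Take $\tau=(0,\dots,0,t)$ with $2^{(s-2)/d}<t<2^{(s-1)/d}$, and use (\ref{beta}).
If $s\notin T$, then $\beta_s(\tau^T)=0$.
If $s\in T\ne[s]$, then $\lambda(\tau^T)=2^{(\sharp T-1)/d}<t$, and again $\beta_s(\tau^T)=0$.
If $T=[s]$, then $\lambda(\tau^T)\ge2^{(s-1)/d}>t$. Hence $g_s(\tau)>0$.

For $x\in(0,\infty)^s$, define
\[f_s(x):=\int h_s\,g_s(x_1/h_1,\dots,x_s/h_s)\,d\mu(h).\]
It vanishes outside $(0,1/4)^s$. On that cube it is an alternating sum of $2^s$ functions, each obtained from $b_s$ by setting the coordinates outside $T$ equal to $1/2$.
By (P1), $b_s$ is constant in each coordinate on $[1/4,1/2]$. So the integral of the square of each of these functions is at most $4^d\int_{[0,1/2]^d}b_s^2$. Thus (\ref{three}) gives $\int f_s^2\lesssim\varepsilon^2$.

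For a bounded function $g$ with bounded support in $(0,\infty)^s$, the Mellin transform
\[\mathcal{M}g(z):=\int_{(0,\infty)^s}g(x)\,x^{z-\one}dx\]
is holomorphic where all $\mathrm{Re}\,z_i>0$. Plancherel's theorem, in the variables $\log x_i$, reads
\[\int_{\mathbb{R}^s}|\mathcal{M}g(\one/2+\ii y)|^2dy=(2\pi)^s\int g^2.\]
Restrict $g_0:=1_B/v$ and $K$ to $(0,\infty)^d$. By Fubini's theorem,
\[\mathcal{M}f_s(z)=\mathcal{M}g_s(z)\,F(z_1,\dots,z_{s-1},z_s+1,0,\dots,0),\qquad\mathcal{M}K(z)=\mathcal{M}g_0(z)\,F(z-\one).\]
The density of $\xi$ is at most $M$. So Plancherel's theorem and Jensen's inequality give
\begin{align*}
\E\log|\mathcal{M}g_s(\one/2+\ii\xi)\,F(z_s^++\ii\xi)|&\le\log\varepsilon+c',\\
\E\log|\mathcal{M}g_0(\one/2+\ii\xi)\,F(-\one/2+\ii\xi)|&\le\log\varepsilon+\tfrac12\log n+c'\qquad(s=d),
\end{align*}
where $c'$ depends only on $M,d,L,\sigma$.

It remains to remove the factors $\mathcal{M}g$, which may have zeros. The functions $g_0,\dots,g_d$ depend only on $d$. By the bound on the density of $\xi$, it therefore suffices to show for each of them that
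\begin{equation}
\int\big|\log|\mathcal{M}g(\one/2+\ii y)|\big|\,\prod_i\frac{dy_i}{1+y_i^2}<\infty.\label{logint}
\end{equation}
Each $g$ vanishes when a coordinate exceeds $2$. Hence $\psi(z):=2^{-\sum_iz_i}\mathcal{M}g(z)$ is bounded on the product of the half-planes $\mathrm{Re}\,z_i\ge1/2$.
Since $\int g^2>0$, the holomorphic function $\psi$ is not identically zero, so $\psi(z^0)\ne0$ at some interior point $z^0$ of this product.
Applying the Poisson inequality for the subharmonic function $\log|\psi|$ in one variable after another, we obtain
\[-\infty<\log|\psi(z^0)|\le\int\log|\psi(\one/2+\ii y)|\,\prod_iP_i(y_i)\,dy,\]
where $P_i$ is the Poisson kernel of the half-plane at $z_i^0$.
The function $\log|\psi|$ is bounded above, and $P_i(y_i)$ lies between two positive multiples of $(1+y_i^2)^{-1}$. This proves (\ref{logint}), and with it Claim 5.\hfill$\square$

\section*{References}
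\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Ayano, T. (2011). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.
\item Cannings, T.I., Berrett, T.B. and Samworth, R.J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48, 1789--1814.
\item Farrelly, C.M. (2017). KNN ensembles for Tweedie regression: the power of multiscale neighborhoods. arXiv:1708.02122.
\item Grafakos, L. (2014). \emph{Classical Fourier Analysis}, 3rd ed. Springer.
\item Griebel, M., Schneider, M. and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In \emph{Iterative Methods in Linear Algebra}, 263--281. North-Holland.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
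\item Hirschman, I.I. (1953). A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.} 2, 209--218.
\item Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. \emph{Advances in Neural Information Processing Systems} 33.
\item Rice, J. (1984). Boundary modification for kernel regression. \emph{Comm. Statist. Theory Methods} 13, 893--900.
\item Ricketson, L.F. and Cerfon, A.J. (2017). Sparse grid techniques for particle-in-cell schemes. \emph{Plasma Phys. Control. Fusion} 59, 024002.
\item Samworth, R.J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40, 2733--2763.
\item Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 240--243.
\item Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
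\item Zhao, P. and Lai, L. (2019). Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513.
\end{list}

\end{document}
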